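# TWO COINS SEPARATE APPROXIMATE FROM PROBABILISTIC DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guingona, Kolesnikov, Nierwinski, and Schweitzer proved lower bounds on the loss in parameters when approximate differential privacy (ADP) is converted to probabilistic differential privacy (PrDP). This note proves their main theorem in a few lines, under weaker hypotheses. The counterexample tosses one of two coins, with probabilities of heads $t+\delta$ and $e^{-\varepsilon}t$, and the theorem follows by substituting a value for $t$. We also show that two coins give a counterexample whenever one exists.

## 1. Introduction

Differential privacy [3] limits how far the output distribution of an algorithm can move when one record of the input changes. Among its many relaxations, surveyed in [1], two add a small parameter $\delta$ to the privacy bound $\varepsilon$. In *approximate differential privacy* (ADP) [2], $\delta$ is an additive error. In *probabilistic differential privacy* (PrDP) [8], it bounds the probability that the privacy loss exceeds $\varepsilon$.

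With equal parameters, PrDP is the strictly stronger property; see [9]. One can nevertheless pass from $(\varepsilon,\delta)$-ADP to $(\hat\varepsilon,\hat\delta)$-PrDP by enlarging both parameters. Kasiviswanathan and Smith [7] did this for $\hat\varepsilon=2\varepsilon$, and Zhao et al. [13] for every $\hat\varepsilon>\varepsilon$. Guingona, Kolesnikov, Nierwinski, and Schweitzer [4] proved two limits on such conversions:

1. If $\hat\delta=\delta$, no value of $\hat\varepsilon$ suffices [4, Theorem 3.2].
2. If $\hat\delta=g(\delta)$, with $g$ continuous and $g(0)=0$, then $\hat\varepsilon$ cannot stay below $\varepsilon+\ln(1+\delta/g(\delta))$ for all small $\delta$ [4, Theorem 3.3].

We regard the second statement as their main theorem, and we reprove both.

The argument in [4] seeks one output whose probabilities $p$ and $q$ on adjacent inputs satisfy $e^{\hat\varepsilon}q<p\le e^\varepsilon q+\delta$ and $p>\hat\delta$. We keep this idea. In [4], the output belongs to a symmetric algorithm on $n$ symbols, so the equation $p+(n-1)q=1$ must also hold with $n$ an integer. Meeting this constraint takes a choice of $n$, a system of three equations, the Intermediate Value Theorem, and a chain of estimates to recover the desired inequalities. Statement (1) takes a separate calculation. We use two coins with no symmetry between them. Then $p$ and $q$ can be written down directly, and all of those steps disappear.

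Algorithms of this kind are classical. They are asymmetric forms of Warner's randomized response [10], and Holohan, Leith, and Mason [5] studied them under ADP. The closest earlier counterexample we know is that of Whitehouse, Ramdas, Rogers, and Wu [12, Appendix F]. They separate the two notions at equal parameters using $p=(e^\varepsilon+\delta)/(e^\varepsilon+1)$ and $q=1-p$. Their pair and ours lie on the same line $p=e^\varepsilon q+\delta$. Our observation is that moving along this line gives (1) and (2) immediately.

Theorem numbers and comparisons of proofs refer to the May 2022 text of [4]. As we recall it, the later journal version also asserts that the condition of [13] is optimal. We have not been able to examine the proof in that version. Theorem 3.5 below covers optimality as well, and we claim no priority for that conclusion.

## 2. Background

We work in the setting of [4].

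**Definition 2.1.** Let $A$ be a set of inputs with a symmetric adjacency relation, and let $B$ be a countable set. A *randomized algorithm* $\mathcal M$ from $A$ to $B$ assigns to each $a\in A$ a random element $\mathcal M(a)$ of $B$.

For $p,q\in[0,1]$, the *two-coin algorithm* $\mathcal C_{p,q}$ has adjacent inputs $0,1$ and outputs heads or tails. It returns heads with probability $p$ on input $0$, and with probability $q$ on input $1$.

**Definition 2.2.** The algorithm $\mathcal M$ is $(\varepsilon,\delta)$-*ADP* if
$$\mathbb P(\mathcal M(a)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(a')\in S)+\delta$$
whenever $a,a'$ are adjacent and $S\subseteq B$. It is $(\hat\varepsilon,\hat\delta)$-*PrDP* if $\mathbb P(\mathcal M(a)\in L_{a,a'})\le\hat\delta$ whenever $a,a'$ are adjacent, where
$$L_{a,a'}=\{c\in B\mid \mathbb P(\mathcal M(a)=c)>e^{\hat\varepsilon}\,\mathbb P(\mathcal M(a')=c)\}.$$

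In this notation, Lemma 12 of [13] says that, for positive parameters, $(\varepsilon,\delta)$-ADP implies $(\hat\varepsilon,\hat\delta)$-PrDP provided that
$$\delta\le\hat\delta\,(1-e^{\varepsilon-\hat\varepsilon}).\tag{Z}$$
We quote this only for comparison. The proofs below start from the two definitions and use no cited result.

## 3. Results

The statements are collected here and proved in Section 4. Items 3.2–3.4 carry the same numbers as their counterparts in [4], and all three come from one example.

**Lemma 3.1.** *Let $\varepsilon,\delta,t>0$ satisfy $\delta+2t\le1$, and put*
$$p=t+\delta,\qquad q=e^{-\varepsilon}t.$$
*Then $\mathcal C_{p,q}$ is $(\varepsilon,\delta)$-ADP. It fails to be $(\hat\varepsilon,\hat\delta)$-PrDP whenever*
$$\hat\delta<t+\delta\qquad\text{and}\qquad\hat\varepsilon<\varepsilon+\ln\Big(1+\frac\delta t\Big).$$

As $t$ shrinks, the privacy loss at heads grows without bound, while $p$ stays above $\delta$. This gives the first theorem, which [4] states for $\varepsilon<1$ and $\delta<1/2$.

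**Theorem 3.2.** *If $\varepsilon,\hat\varepsilon>0$ and $0<\delta<1$, then some two-coin algorithm is $(\varepsilon,\delta)$-ADP but not $(\hat\varepsilon,\delta)$-PrDP.*

Taking $t$ to be the value of the penalty function gives the main theorem. We read $x/0$ as $+\infty$ for $x>0$, so that $g$ is allowed to vanish.

**Theorem 3.3.** *Let $\varepsilon,\hat\varepsilon,\delta>0$. Suppose that $g:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ satisfies $\lim_{x\to0^+}g(x)=0$ and*
$$\hat\varepsilon<\varepsilon+\ln\Big(1+\frac{x}{g(x)}\Big)\qquad\text{for } 0<x<\delta.$$
*Then, for every sufficiently small $\delta'\in(0,\delta)$, some two-coin algorithm is $(\varepsilon,\delta')$-ADP but not $(\hat\varepsilon,g(\delta'))$-PrDP.*

This contains [4, Theorem 3.3], which assumes that $\delta<1/2$ and that $g$ is continuous with $g(0)=0$, and which produces one value of $\delta'$. The consequences drawn there follow as well.

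**Corollary 3.4.** *Let $\varepsilon>0$, and let $g:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ satisfy $\lim_{x\to0^+}g(x)=0$. Assume one of the following:*

1. *$\hat\varepsilon=\varepsilon$;*
2. *for some $K>0$, we have $g(x)\le Kx$ for all small $x>0$, and $0<\hat\varepsilon<\varepsilon+\ln(1+1/K)$.*

*Then, for every sufficiently small $\delta'>0$, $(\varepsilon,\delta')$-ADP does not imply $(\hat\varepsilon,g(\delta'))$-PrDP.*

The last result is a supplement, and is not needed for the ones above. It shows that restricting to two coins loses nothing. Its proof applies ADP to an event and to the complement of that event, as in the hypothesis-testing view of privacy [11], [6].

**Theorem 3.5.** *Let $\varepsilon,\hat\varepsilon,\delta>0$ and $0<\hat\delta<1$, and put $q=e^{-\hat\varepsilon}\hat\delta$. An algorithm that is $(\varepsilon,\delta)$-ADP but not $(\hat\varepsilon,\hat\delta)$-PrDP exists if and only if*
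$$\hat\delta<e^\varepsilon q+\delta\qquad\text{and}\qquad 1-q<e^\varepsilon(1-\hat\delta)+\delta.\tag{$*$}$$
*In that case it can be taken to be a two-coin algorithm. If $\hat\delta\le1/2$, the first inequality implies the second.*

The first inequality in $(*)$ is the negation of (Z). Hence (Z) is necessary as well as sufficient when $\hat\delta\le1/2$.

## 4. Proofs

*Proof of Lemma 3.1.* Since $0<q<p$ and $p+q\le1$, each of $p$, $q$, $1-p$, $1-q$ is at least $q$. So $\mathcal M=\mathcal C_{p,q}$ is well defined, and a nonempty set $S$ of outputs has probability at least $q$ on either input. Changing the input changes this probability by at most $p-q=(e^\varepsilon-1)q+\delta$. Therefore
$$\mathbb P(\mathcal M(a)\in S)\le\mathbb P(\mathcal M(a')\in S)+(e^\varepsilon-1)q+\delta\le e^\varepsilon\,\mathbb P(\mathcal M(a')\in S)+\delta.$$
The empty set imposes no condition, so $\mathcal M$ is $(\varepsilon,\delta)$-ADP.

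On input $0$, heads has probability $p>\hat\delta$, and its likelihood ratio is $p/q=e^\varepsilon(1+\delta/t)>e^{\hat\varepsilon}$. Thus $\mathcal M$ is not $(\hat\varepsilon,\hat\delta)$-PrDP. □

*Proof of Theorem 3.2.* Apply Lemma 3.1 with $\hat\delta=\delta$ and with $t>0$ so small that $\delta+2t\le1$ and $\ln(1+\delta/t)>\hat\varepsilon$. □

*Proof of Theorem 3.3.* Every sufficiently small $\delta'\in(0,\delta)$ satisfies $\delta'+2g(\delta')<1$. Apply Lemma 3.1 with $\delta'$ in place of $\delta$ and with $t=\hat\delta=g(\delta')$. Its condition on $\hat\varepsilon$ is the hypothesis at $x=\delta'$. (If $g(\delta')=0$, use Theorem 3.2 instead: an algorithm that is not $(\hat\varepsilon,\delta')$-PrDP is not $(\hat\varepsilon,0)$-PrDP.) □

*Proof of Corollary 3.4.* We have $\ln(1+x/g(x))>0$ for all $x>0$, and in case (2) we have $\ln(1+x/g(x))\ge\ln(1+1/K)$ for small $x>0$. In either case Theorem 3.3 applies once $\delta$ is small enough. □

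*Proof of Theorem 3.5.* Suppose that $(*)$ holds. Both inequalities are strict, so they remain true, with $q$ fixed, when $\hat\delta$ is replaced by a slightly larger $p<1$. They are then two of the four ADP inequalities for single outputs of $\mathcal C_{p,q}$. The other two follow from $q<p$ and $1-p<1-q$, and the empty and full sets impose no condition. So $\mathcal C_{p,q}$ is $(\varepsilon,\delta)$-ADP. Since $p>\hat\delta=e^{\hat\varepsilon}q$, it is not $(\hat\varepsilon,\hat\delta)$-PrDP.

Conversely, let $\mathcal M$ be $(\varepsilon,\delta)$-ADP, and suppose that $u=\mathbb P(\mathcal M(a)\in L_{a,a'})>\hat\delta$ for some adjacent $a,a'$. By the definition of $L_{a,a'}$, we have $\mathbb P(\mathcal M(a')\in L_{a,a'})<e^{-\hat\varepsilon}u$. Apply ADP to $L_{a,a'}$, and then to its complement with the inputs exchanged. This gives
$$u<e^{\varepsilon-\hat\varepsilon}u+\delta\qquad\text{and}\qquad 1-e^{-\hat\varepsilon}u-e^\varepsilon(1-u)<\delta.$$
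Multiplying the first inequality by $\hat\delta/u<1$ yields the first half of $(*)$. The left side of the second inequality increases with $u$, so replacing $u$ by $\hat\delta$ yields the second half.

Finally, the two inequalities in $(*)$ can be written as
$$\hat\delta-q<(e^\varepsilon-1)q+\delta\qquad\text{and}\qquad\hat\delta-q<(e^\varepsilon-1)(1-\hat\delta)+\delta.$$
If $\hat\delta\le1/2$, then $q\le1-\hat\delta$, so the first implies the second. □
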